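# Online Price Strategy Implementation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A company sells $m$ item types and may raise the contract price of each customer in a fixed target market by at most a factor $1+\delta$ per period. If the new prices are known in advance, a straight line reaches them in minimum time. We study the case where they are not. Compact convex sets of acceptable price vectors are announced one at a time, and each must be reached, using at least one period, before the next is announced. Prices are bounded away from zero. For all $m\ge2$ and $0<\delta\le1$, we determine the optimal competitive ratio for the total time up to an absolute constant factor, in the worst case over markets and allowing the usual additive constant. The ratio has three regimes. It is $\Theta(\log m)$ for fixed $\delta$ and $\Theta(m\log m)$ for $\delta\le m^{-2}$. Our algorithm is deterministic, and its guarantee does not depend on the number of customers. We do not bound its computation time. The lower bound also holds for randomized algorithms. The same algorithm is $O(d\log 2d)$-competitive for chasing convex sets in every $d$-dimensional Hilbert geometry.

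**Keywords:** Pricing problems, online algorithms, convex body chasing, Hilbert geometry

## 1 Introduction

A company offers $m$ item types, in unlimited supply, to single-minded customers. Under price vector $p$, the contract of customer $j$ costs
$$p(j)=d_{j0}+d_{j1}p_1+\dots+d_{jm}p_m,$$
where the coefficients are nonnegative and not all zero. All item prices are at least some fixed $\varepsilon>0$. A finite set $W^*$ of customers, the *target market*, is protected against sudden increases. Starting from the current vector $p^0$, the prices $p^t$ in successive periods have to obey the following rule.

**Constraint 1** $\quad p^t(j)\le(1+\delta)\,p^{t-1}(j)\qquad\forall\, j\in W^*,\ t\ge1.$

This model is due to Berger, Grigoriev and van Loon [3]. By their Theorem 1, going from $p$ to $p'\neq p$ takes
$$\tau(p,p')=\max\{1,\lceil\log_{1+\delta}q(p,p')\rceil\},\qquad q(p,p')=\max_{j\in W^*}\frac{p'(j)}{p(j)},$$
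periods, and the straight line achieves this. We also set $\tau(p,p)=1$.

That result presumes that the destination is known. In the application of [3], however, a customer's valuation is the best offer of a competitor, and such offers change. If the valuations become $b^i_j$ and the company needs revenue $\Pi_i$ from its target market, then it may move to any point of
$$P_i=\Big\{p\in[\varepsilon,\infty)^m:\ p(j)\le b_j^i\ \ \forall j\in W^*,\ \ \sum_{j\in W^*}p(j)\ge\Pi_i\Big\}.\tag{1}$$
The choice matters, since a price cut is immediate but slow to undo. We call any nonempty compact convex set $P\subset[\varepsilon,\infty)^m$ a *requirement*, and we address the following problem.

*Problem 1.* Given are $p^0$, $W^*$ and $\delta$. Requirements $P_1,\dots,P_r$ arrive one at a time. Select $\pi^i\in P_i$ before $P_{i+1}$ is announced, so as to minimize $\sum_{i=1}^r\tau(\pi^{i-1},\pi^i)$, where $\pi^0=p^0$.

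Let OPT be the minimum when the whole sequence is known. An algorithm is *$c$-competitive* if it uses at most $c\cdot\mathrm{OPT}+c'$ periods on every sequence, where $c'$ does not depend on the sequence. For a randomized algorithm we take the expected number of periods on each fixed sequence.

### 1.1 Related work

Besides the time to reach known prices, [3] treats the revenue earned on the way. Problem 1 is the online version of the first question. It is a form of *convex body chasing*, which was introduced by Friedman and Linial [15]. Bubeck, Lee, Li and Sellke [11] obtained a finite ratio in every dimension $d$. Building on the use of Steiner points in [10], Argue, Gupta, Guruganesh and Tang [1] proved a ratio of $O(d)$ in Euclidean space, and Sellke [21] proved a ratio of $d$ in every normed space. Christianson [12] gives a lower bound of $\Omega(d)$ in every norm. Upward movement in the $\ell_1$ norm is studied in [4] for packing and covering constraints.

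These results do not cover Problem 1. The distance $\ln\max\{1,q\}$ is not symmetric and not translation invariant, and passing to logarithms of contract prices destroys the convexity of the requirements. It is a reverse Funk metric, whose symmetrization is a Hilbert metric; see [19]. We know of no earlier competitive ratio for general Funk or Hilbert geometries that depends only on the dimension.

From [1, 10, 21] we take the idea of averaging offline solutions and integrating by parts. Our weight is a power of the classical characteristic function of a cone, which also underlies the universal barrier [17]. The analysis for very small $\delta$ uses Eldan's stochastic localization [13], a martingale comparison from [14], and two recent estimates for log-concave measures, stated in Section 3.

### 1.2 Our results

For $m\ge2$ and $0<\delta\le1$, let
$$R(m,\delta)=\begin{cases}\dfrac1\delta\ln(2m\delta)&\text{if }\ 1/m\le\delta\le1,\\[2mm] m\ln\dfrac{2}{m\delta}&\text{if }\ 1/m^2\le\delta\le1/m,\\[2mm] m\ln(2m)&\text{if }\ \delta\le1/m^2.\end{cases}$$
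We show that the optimal competitive ratio for Problem 1, in the worst case over markets with $m$ item types, is $\Theta(R(m,\delta))$.

Theorem 3 gives a deterministic algorithm with this ratio for every market. Theorem 4 gives the matching lower bound for randomized algorithms, already for $2m+1$ customers with 0/1 demands and requirements of the form (1). For small $\delta$, the ratio is therefore larger by a logarithmic factor than the ratio in any normed space of the same dimension.

The upper bound is proved for arbitrary proper cones. It yields a ratio of $O(d\log 2d)$ in every $d$-dimensional Hilbert geometry, including hyperbolic space (Corollary 1). It also gives a guarantee, under a relaxed cap, when requirements arrive in every period without waiting for the company (Corollary 2). All bounds concern the number of periods or the distance travelled, and not computation time.

## 2 Averaging algorithm

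### 2.1 Contract prices as a cone

Let $C\subset\mathbb R^N$ be a closed convex cone that has interior points and contains no line. Write $x\preceq y$ if $y-x\in C$, and let $\Omega$ be the interior of the dual cone. For $x\in\operatorname{int}C$ and $y\in\mathbb R^N$, let
$$M(y/x)=\min\{\alpha:y\preceq\alpha x\}=\sup_{u\in\Omega}\frac{\langle u,y\rangle}{\langle u,x\rangle}.$$
This is a sublinear function of $y$. For $x,y\in\operatorname{int}C$, let $F(x,y)=\ln M(y/x)$. Then $F$ satisfies the triangle inequality, $F(x,x)=0$, and $F(\alpha x,\beta y)=F(x,y)+\ln(\beta/\alpha)$. Hence the $F$-length of a closed tour is nonnegative, and it does not change when the points of the tour are rescaled.

In the pricing problem, let $\hat p=(1,(p(j))_{j\in W^*})$. These vectors span a space of dimension $N\le m+1$, and we let $C$ consist of its nonnegative vectors. With $\eta=\ln(1+\delta)$, we have
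$$F(\hat p,\hat p')=\ln\max\{1,q(p,p')\},\qquad \frac{F(\hat p,\hat p')}{\eta}\le\tau(p,p')\le1+\frac{F(\hat p,\hat p')}{\eta}.\tag{2}$$

### 2.2 Weighted averages

For $\theta\in\Omega$, let
$$\phi(\theta)=\ln\int_Ce^{-\langle\theta,z\rangle}dz,\qquad a(\theta)=-\nabla\phi(\theta),\qquad H(\theta)=\nabla^2\phi(\theta).$$
Thus $a(\theta)\in\operatorname{int}C$ is the mean, and $H(\theta)$ the covariance matrix, of the log-concave density proportional to $e^{-\langle\theta,z\rangle}$ on $C$. The function $\phi$ is smooth and strictly convex, tends to infinity at $\partial\Omega$, and satisfies $\phi(t\theta)=\phi(\theta)-N\ln t$; see [17].

Fix $\lambda\ge2$ and let $D=(\lambda+1)N$. Our weight is $\rho=e^{-\lambda\phi}$ on $\Omega$ and $\rho=0$ elsewhere. It is continuous, log-concave, and homogeneous of degree $\lambda N$.

The standard deviation of a nonnegative log-concave random variable is at most its mean [2]. Therefore
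$$u^\top H(\theta)u\le\langle u,a(\theta)\rangle^2\qquad\forall\,u,\theta\in\Omega.\tag{3}$$
The second derivative of $e^{-\phi}$ in direction $u$ is $e^{-\phi}(\langle u,a\rangle^2-u^\top Hu)\geq0$. So $\rho^{1/\lambda}$ is nondecreasing and convex on every line with direction $u\in\Omega$. Its tangent at $\theta\in\Omega$ gives
$$\rho(\theta+tu)\ge\rho(\theta)\,\big(1+t\langle u,a(\theta)\rangle\big)_+^\lambda\qquad\forall\,t\in\mathbb R.\tag{4}$$

Call $h$ *admissible* if $h(\theta)=\max_{y\in S}\langle\theta,y\rangle$ for a compact convex set $S\subset C$ that meets $\operatorname{int}C$. Such a function is convex and Lipschitz on $\mathbb R^N$, and on $\Omega$ it is at least a positive multiple of $|\theta|$. Define
$$Z(h)=\int_\Omega e^{-h}\rho\,d\theta,\qquad x(h)=\mathbb E_h\nabla h,\qquad s(h)=\int_\Omega a\,e^{-h}\rho\,d\theta,$$
where $\mathbb E_h$ refers to the density $e^{-h}\rho/Z(h)$. Since $\nabla h\in S$ almost everywhere, we have $x(h)\in S$. Inequalities between admissible functions are always meant on $\Omega$.

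**Lemma 1.** *For admissible $h$, we have $x(h)=\lambda\,\mathbb E_ha=\lambda s(h)/Z(h)\in\operatorname{int}C$. If $h'\le h$ is admissible and $\Delta=\ln(Z(h')/Z(h))$, then $s(h)\preceq s(h')$ and*
$$\mathbb E_h\big(1+t\langle u,a\rangle\big)_+^\lambda\le\exp\big(\Delta+t\langle u,x(h')\rangle\big)\qquad\forall\,u\in\Omega,\ t\in\mathbb R.\tag{5}$$

*Proof.* On a line with direction $u\in\Omega$, the function $e^{-h}\rho$ is locally Lipschitz and tends to zero at both ends. Integration by parts along these lines, with nonnegative integrands, gives $\langle u,x(h)\rangle=\lambda\mathbb E_h\langle u,a\rangle$. This proves the first claim. The relation $s(h)\preceq s(h')$ holds because $a\in C$.

By Prékopa's theorem [20], marginals of log-concave functions are log-concave. So
$$I(v)=\int_{\mathbb R^N}\rho(\theta)e^{-h'(\theta-v)}d\theta=\int_{\mathbb R^N}\rho(\theta+v)e^{-h'(\theta)}d\theta$$
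is log-concave. We have $I(0)=Z(h')$ and $\nabla\ln I(0)=x(h')$, and hence
$$\int_\Omega\rho(\theta+tu)e^{-h(\theta)}d\theta\le I(tu)\le Z(h')\,e^{t\langle u,x(h')\rangle}.$$
Now apply (4) and divide by $Z(h)$. □

Write $\bar a_h=\mathbb E_ha$. Taking $h'=h$ and $t=1/\langle u,\bar a_h\rangle$ in (5) gives
$$\big(\mathbb E_h\langle u,a\rangle^\lambda\big)^{1/\lambda}\le e\,\langle u,\bar a_h\rangle.\tag{6}$$

**Lemma 2.** *With $h'\le h$ and $\Delta$ as in Lemma 1,*
$$F(x(h),x(h'))\le\min\big\{\ln(2+2\Delta),\ 9\Delta^{1-1/\lambda}\big\}.$$

*Proof.* Let $u\in\Omega$ and take $t=-1/(2\langle u,x(h)\rangle)$ in (5). Since $(1-y)_+^\lambda\ge1-\lambda y$, the left side is at least $1/2$. Thus $\langle u,x(h')\rangle\le2(\Delta+\ln2)\langle u,x(h)\rangle$, which gives the first bound.

Let $\omega=\Delta^{1-1/\lambda}$ and $g=1-e^{h'-h}$. Then $0\le g\le1$ and $\mathbb E_{h'}g=1-e^{-\Delta}\le\Delta$. By Hölder's inequality and (6),
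$$\langle u,s(h')-s(h)\rangle=Z(h')\,\mathbb E_{h'}[g\langle u,a\rangle]\le e\omega\,\langle u,s(h')\rangle.$$
If $\omega\le1/6$, it follows that
$$F(x(h),x(h'))\le F(s(h),s(h'))\le-\ln(1-e\omega)\le6\omega.$$
If $\omega>1/6$, we use the first bound. It is at most $\ln4\le9\omega$ for $\Delta\le1$, and at most $2\sqrt\Delta\le2\omega$ for $\Delta>1$. □

### 2.3 The algorithm

A *request* is a closed convex cone $Q\subseteq C$ that meets $\operatorname{int}C$.

> **Algorithm 1:** Averaging algorithm $\mathcal A_\lambda$
>
> Given $y_0\in\operatorname{int}C$, let $S_0=\{y_0\}$.
>
> **foreach** request $Q_i$ **do**
> 1. Let $S_i=\{y\in Q_i:\ y\preceq y'\text{ for some }y'\in S_{i-1}\}$.
> 2. Let $h_i(\theta)=\max_{y\in S_i}\langle\theta,y\rangle$.
> 3. Select $x_i=x(h_i)$.

Let $h_0(\theta)=\langle\theta,y_0\rangle$. By induction, every $S_i$ is compact and convex and meets $\operatorname{int}C$. So the $h_i$ are admissible, $h_0\ge h_1\ge\cdots$, and $x_i\in Q_i\cap\operatorname{int}C$.

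For Problem 1, take $y_0=\hat p^0$ and let $Q_i$ be the cone generated by $\{\hat p:p\in P_i\}$. Then $x_i$ is a positive multiple of $\hat\pi^i$ for some $\pi^i\in P_i$, and the company moves to $\pi^i$ along the straight line. The set $S_i$ records where an offline company could be, with each position scaled down according to the distance travelled to reach it.

*Example 1.* There are two customers, and customer $k$ demands one unit of item $k$. Let $p^0=(2,2)$, $\delta=0.05$ and $P_1=\{p\in[1,2]^2:p_1+p_2=3\}$. By symmetry, the algorithm selects $(3/2,3/2)$, which takes one period. If $P_2=\{(2,1)\}$, it needs $\lceil\log_{1.05}(4/3)\rceil=6$ further periods, whereas $\mathrm{OPT}=2$.

## 3 Control of all customers at once

Lemma 2 is too weak for a long sequence of tiny steps, because each step may be limited by a different customer. In this section we prove a version of (6) with the supremum over $u$ inside the expectation.

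We use the following known results. A random vector is *isotropic* if it has mean zero and identity covariance. We write $G$ for a standard Gaussian vector and $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm.

**Fact 1** (Letwin's third-moment bound; see [5, 16]). *There is an absolute constant $\kappa\ge1$ such that $\|\mathbb E[\langle X,v\rangle XX^\top]\|_{HS}\le\kappa|v|$ for every isotropic log-concave $X$ in $\mathbb R^N$ and every $v$.*

**Fact 2** (Bizeul and Klartag [6], in the form of [5, Theorem 1.2]). *There is an absolute constant $c_1$ such that $\mathbb E\psi(G)\le c_1\sqrt{\ln(2N)}\;\mathbb E\psi(X)$ for every isotropic log-concave $X$ in $\mathbb R^N$ and every gauge $\psi$.*

Here a gauge is a nonnegative sublinear function. It may vanish outside the origin, as one sees by adding a small multiple of the Euclidean norm.

**Fact 3** (Brascamp and Lieb [9]; see also [7]). *Consider a probability density on $\Omega$ proportional to $e^{-U-g}$, where $U$ is smooth with positive definite Hessian and $g$ is convex and Lipschitz on $\mathbb R^N$. Every locally Lipschitz, square integrable $f$ satisfies $\operatorname{Var}f\le\mathbb E\langle(\nabla^2U)^{-1}\nabla f,\nabla f\rangle$.*

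The case of nonsmooth $g$ follows by mollification.

**Fact 4** (Stochastic localization [13]; see [18]). *Let $\theta$ have a log-concave law $\mu$, and observe $\xi_t=t\theta+B'_t$ for an independent Brownian motion $B'$. Given the observations up to time $t$, the law of $\theta$ is proportional to $e^{\langle\xi_t,\theta\rangle-t|\theta|^2/2}\mu$. Denote its expectation and covariance by $\mathbb E_t$ and $\operatorname{Cov}_t$. There is a Brownian motion $B$ such that, for $f\in L^2(\mu)$,*
$$d\,\mathbb E_tf=\langle\operatorname{Cov}_t(f,\theta),dB_t\rangle,\qquad\mathbb E_tf\to f(\theta)\ \text{almost surely}.$$

Below, "$\alpha$-Lipschitz" refers to the Riemannian metric $H$ on $\Omega$. Such a function $f$ satisfies $\langle H^{-1}\nabla f,\nabla f\rangle\le\alpha^2$ almost everywhere. Finite-valued suprema of $\alpha$-Lipschitz functions are $\alpha$-Lipschitz.

**Lemma 3.** *Let $h$ be admissible, let $\ln f$ be $\alpha$-Lipschitz, and let $\lambda\ge25\alpha^2$. If $\mathbb P_h(f\le b)\ge1/2$, then $\mathbb E_hf\le2b$. In particular, $f$ is integrable.*

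*Proof.* Let $g=\min\{\sqrt f,n\}$, and let $\sigma$ be its standard deviation. Fact 3 with $U=\lambda\phi$ gives $\sigma^2\le\frac{\alpha^2}{4\lambda}\mathbb E_hg^2$, so $\sigma\le\|g\|_2/10$. A mean is within one standard deviation of any median. Hence
$$\|g\|_2\le\mathbb E_hg+\sigma\le\sqrt b+2\sigma,$$
and so $\mathbb E_hg^2\le2b$. Let $n\to\infty$. □

**Theorem 1.** *There is an absolute constant $c_0$ such that, for $\lambda\ge c_0\ln(2N)$, every admissible $h$ satisfies $\mathbb E_hM(a/\bar a_h)\le4$.*

*Proof.* We drop the subscript $h$, and we take $c_0$ large in terms of $\kappa$ and $c_1$.

*Step 1: Lipschitz functions.* Fix $\theta$, let $z$ have density proportional to $e^{-\langle\theta,z\rangle}$ on $C$, and let $X=H^{-1/2}(a-z)$. This vector is isotropic and log-concave. The derivative $\partial_vH$ of $H$ in direction $v$ satisfies
$$H^{-1/2}(\partial_vH)H^{-1/2}=\mathbb E[\langle X,H^{1/2}v\rangle XX^\top].$$
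By Fact 1,
$$\|H^{-1/2}(\partial_vH)H^{-1/2}\|_{HS}^2\le\kappa^2\,v^\top Hv.\tag{7}$$
So $\ln(w^\top Hw)$ is $\kappa$-Lipschitz for every $w\ne0$, and $\bar H=\mathbb EH$ is finite by Lemma 3.

Let $\Gamma(\theta)\ge1$ be the least number with $\Gamma^{-1}\bar H\le H(\theta)\le\Gamma\bar H$ in the semidefinite order. Then $\ln\Gamma$ is $\kappa$-Lipschitz, and $\chi=\mathbb E\Gamma^5$ is finite. Moreover, each $\ln\langle u,a\rangle$ with $u\in\Omega$ is 1-Lipschitz by (3). Hence so is $\ln M(a/\bar a)$.

*Step 2: If $\chi\le100$, then $\mathbb P(\Gamma\le2)\ge0.98$ and $\chi\le64$.* After dual linear changes of the coordinates $\theta$ and $z$, we may assume $\bar H=\mathrm{Id}$. Run the process of Fact 4, and apply Fact 3 to the conditional law with $U=\lambda\phi+t|\theta|^2/2$. Since $\nabla^2U\ge(\lambda+t)\Gamma^{-1}\mathrm{Id}$, we obtain
$$\operatorname{Var}_tf\le\frac{\mathbb E_t[\Gamma|\nabla f|^2]}{\lambda+t}.$$
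We use this both for $f$ and for linear functions. The Cauchy–Schwarz inequality then gives
$$|\operatorname{Cov}_t(f,\theta)|^2\le\frac{\mathbb E_t\Gamma\cdot\mathbb E_t[\Gamma|\nabla f|^2]}{(\lambda+t)^2}.\tag{8}$$

The entries of $a$ and $H$ are square integrable, by (6) and Step 1. Let $v$ be a unit vector. We have $|\nabla\langle v,a\rangle|^2=|Hv|^2\le\Gamma^2$. By the symmetry of third derivatives and (7),
$$\sum_i|\nabla(Hv)_i|^2=\|\partial_vH\|_{HS}^2\le\kappa^2\Gamma^3.$$
Therefore (8), Hölder's inequality and $\Gamma\ge1$ give
$$|\operatorname{Cov}_t(\langle v,a\rangle,\theta)|^2\le\frac{\mathbb E_t\Gamma^5}{(\lambda+t)^2},\qquad\sum_i|\operatorname{Cov}_t((Hv)_i,\theta)|^2\le\frac{\kappa^2\,\mathbb E_t\Gamma^5}{(\lambda+t)^2}.\tag{9}$$

Let $\zeta$ be the first time at which the martingale $\mathbb E_t\Gamma^5$ reaches $10^4$. By Doob's inequality, $\mathbb P(\zeta<\infty)\le0.01$. Consider the stopped martingales
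$$V_t=\mathbb E_{t\wedge\zeta}H-\mathrm{Id},\qquad Y_t=\mathbb E_{t\wedge\zeta}\,a-\bar a.$$
If $\zeta=\infty$, their limits are $H(\theta)-\mathrm{Id}$ and $a(\theta)-\bar a$. By (9), $dV_t=\sum_kA_{t,k}\,dB_{t,k}$ for symmetric matrices with
$$\sum_kA_{t,k}^2\le10^4\kappa^2(\lambda+t)^{-2}\,\mathrm{Id}.$$
The scalar on the right has integral $\sigma^2=10^4\kappa^2/\lambda$.

The second derivative of $\operatorname{tr}e^V$ in direction $A$ is at most $\operatorname{tr}(e^VA^2)$. So Itô's formula gives $\mathbb E\operatorname{tr}e^{\gamma V_\infty}\le Ne^{\gamma^2\sigma^2/2}$ for every real $\gamma$. Taking $\gamma=\pm1/(2\sigma^2)$, we obtain
$$\mathbb P\big(\|V_\infty\|_{\rm op}>1/2\big)\le2Ne^{-1/(8\sigma^2)}\le0.01.$$
Hence $\mathbb P(\Gamma\le2)\ge0.98$. Lemma 3 with $f=\Gamma^5$ now gives $\chi\le64$.

*Step 3: The assumption $\chi\le100$ holds.* For $\beta\ge1$, replace $(h,\lambda)$ by $(\beta h,\beta\lambda)$, and denote the resulting quantities by $\bar H_\beta$, $\Gamma_\beta$ and $\chi_\beta$. By Step 2, $\chi_\beta\notin(64,100]$ for all $\beta$.

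The new density is proportional to $w^\beta$, where $w$ is $e^{-h}\rho$ scaled to have maximum 1. Since $w^\beta\le w$, dominated convergence shows that $\bar H_\beta$ is continuous in $\beta$. On bounded intervals of $\beta$, the function $\Gamma_\beta$ is at most a constant times $\Gamma_1$. So $\chi_\beta$ is continuous as well.

The function $w$ is continuous, vanishes on $\partial\Omega$ and at infinity, and is strictly log-concave on $\Omega$. It thus has a unique maximizer $\theta_*\in\Omega$. As $\beta\to\infty$, the expectation of any continuous $w$-integrable function tends to its value at $\theta_*$. Hence $\bar H_\beta\to H(\theta_*)$. If $\Gamma_\infty$ is defined with $H(\theta_*)$ in place of $\bar H$, then $\Gamma_\beta/\Gamma_\infty\to1$ uniformly, and so $\chi_\beta\to\Gamma_\infty(\theta_*)^5=1$. By continuity, $\chi_1\le64$.

*Step 4: Comparison with a Gaussian.* By (9), the quadratic variation matrix of $Y$ satisfies $[Y]_\infty\le10^4\lambda^{-1}\mathrm{Id}$. For independent $G$, the vector
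$$Y_\infty+\big(10^4\lambda^{-1}\mathrm{Id}-[Y]_\infty\big)^{1/2}G$$
is Gaussian with covariance $10^4\lambda^{-1}\mathrm{Id}$, as its Laplace transform shows; this device is used in [14]. By Jensen's inequality, every gauge satisfies
$$\mathbb E\psi(Y_\infty)\le100\lambda^{-1/2}\,\mathbb E\psi(G).$$

Fix $\theta'$ with $\Gamma(\theta')\le2$, and let $\psi(v)=M(v/a(\theta'))_+$. For all $z\in C$ we have $\psi(a(\theta')-z)\le1$. Apply Fact 2 to the vector $X$ of Step 1 at $\theta'$ and the gauge $\psi(H(\theta')^{1/2}\,\cdot)$. Since $\mathrm{Id}\le2H(\theta')$, we find
$$\mathbb E\psi(G)\le\sqrt2\;\mathbb E\psi\big(H(\theta')^{1/2}G\big)\le c_1\sqrt{2\ln(2N)}.$$
For large $c_0$, it follows that $\mathbb E\psi(Y_\infty)\le1/200$. By Markov's inequality and the bound on $\mathbb P(\zeta<\infty)$, the relation
$$a(\theta)\preceq\bar a+\tfrac12a(\theta')\tag{10}$$
holds with probability at least $0.98$.

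Now draw $\theta$ and $\theta'$ independently. Then (10) holds with probability at least $0.96$. With probability at least $0.92$, both (10) and the same relation with the roles exchanged hold. In that case $a(\theta)\preceq\frac32\bar a+\frac14a(\theta)$, that is, $M(a(\theta)/\bar a)\le2$. Lemma 3 completes the proof. □

## 4 Implementation in competitive time

**Lemma 4.** *Let $\lambda\ge c_0\ln(2N)$, and let $h_0\ge h_1\ge\dots\ge h_{r+1}=e^{-\ell}h_0$ be admissible. Then*
$$\sum_{i=1}^{r+1}F(s(h_{i-1}),s(h_i))\le88D\ell.$$

*Proof.* By homogeneity, $\ln Z$ grows by exactly $D\ell$ along the chain. Convex combinations of admissible functions are admissible, and $Z$ varies continuously along them. Inserting them in the chain cannot decrease the sum, by the triangle inequality. So we may assume that the chain consists of $\max\{1,\lceil D\ell\rceil\}$ blocks, in each of which $\ln Z$ grows by at most 1.

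Consider a block from $h$ to $h'$. By Lemma 2, $x(h')\preceq4x(h)$, so $s(h')\preceq4e\,s(h)$. Let $g\ge g'$ be consecutive functions in the block. Since $s(g)\succeq s(h)$,
$$F(s(g),s(g'))\le M\big((s(g')-s(g))/s(g)\big)\le\frac{4e}{Z(h')}\int_\Omega M(a/\bar a_{h'})\,(e^{-g'}-e^{-g})\,\rho\,d\theta.$$
These bounds telescope. The block therefore contributes at most
$$\frac{4e}{Z(h')}\int_\Omega M(a/\bar a_{h'})\,(e^{-h'}-e^{-h})\,\rho\,d\theta,\tag{11}$$
which is at most $16e<44$ by Theorem 1. This proves the claim for $D\ell\ge1$.

For $D\ell<1$ there is one block, and $h=e^\ell h'$. The function $M(a/\bar a_{h'})\rho$ is homogeneous of degree $\lambda N-1$. Hence (11) is at most $16e(1-e^{-(D-1)\ell})\le44D\ell$. □

Let $d_C(x,y)=F(x,y)+F(y,x)$ be the Hilbert distance, which depends only on the rays through $x$ and $y$.

**Theorem 2.** *Let $y_i\in Q_i\cap\operatorname{int}C$ be arbitrary and let $x_i$ be the points selected by $\mathcal A_\lambda$, for $1\le i\le r$. Put $x_0=x_{r+1}=y_{r+1}=y_0$, and let*
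$$\ell=\sum_{i=1}^{r+1}F(y_{i-1},y_i),\qquad L=\sum_{i=1}^{r+1}F(x_{i-1},x_i).$$
*Then, for every $T\ge r+1$:*

(a) $L\le\ell+T\ln(2+2D\ell/T)$;

(b) $L\le\ell+9\,T^{1/\lambda}(D\ell)^{1-1/\lambda}$;

(c) *if $\lambda\ge c_0\ln(2N)$, then* $L\le\sum_{i=1}^{r+1}d_C(x_{i-1},x_i)\le88D\ell$.

*Proof.* Let $\tilde y_i=\exp\big(-\sum_{k\le i}F(y_{k-1},y_k)\big)y_i$. Then $\tilde y_i\preceq\tilde y_{i-1}$, so $\tilde y_i\in S_i$ for $i\le r$. Also $e^{-\ell}y_0\preceq\tilde y_r$. We can therefore extend the chain $h_0\ge\dots\ge h_r$ by $h_{r+1}=e^{-\ell}h_0$. Since $x(h_0)=y_0$ and $x(h_{r+1})=e^{-\ell}y_0$,
$$L=\ell+\sum_{i=1}^{r+1}F(x(h_{i-1}),x(h_i)).$$
The increments of $\ln Z$ are nonnegative and sum to $D\ell$. Lemma 2 and concavity give (a) and (b) for $T=r+1$, and both bounds are nondecreasing in $T$.

The first inequality in (c) holds because the reversed tour has nonnegative length. For the second, $s(h_{i-1})\preceq s(h_i)$ implies $F(s(h_i),s(h_{i-1}))\le0$. So $d_C(x_{i-1},x_i)\le F(s(h_{i-1}),s(h_i))$, and Lemma 4 applies. □

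**Corollary 1.** *In the Hilbert geometry of any bounded open convex set in $\mathbb R^d$, relatively closed convex sets can be chased deterministically with competitive ratio $O(d\log 2d)$ and no additive constant.*

*Proof.* Let $C$ and $Q_i$ be the closed cones over the domain and the requested sets, so that $N=d+1$. By the triangle inequality, $F(y_r,y_0)\le\sum_{i\le r}F(y_i,y_{i-1})$. Thus $\ell\le\sum_{i\le r}d_C(y_{i-1},y_i)$. Apply Theorem 2(c) with $\lambda=c_0\ln(2N)$. □

We return to prices. From any price vector, $p^0$ can be reached within
$$t_0=1+\big\lceil\log_{1+\delta}(\max\nolimits_kp^0_k/\varepsilon)\big\rceil$$
periods.

**Theorem 3.** *There is an absolute constant $c$ with the following property. For all $m\ge2$ and $0<\delta\le1$, there is a $\lambda$ such that, in every market with $m$ item types, $\mathcal A_\lambda$ solves Problem 1 in at most $c\,R(m,\delta)\,(\mathrm{OPT}+t_0)$ periods.*

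*Proof.* Let $T=\mathrm{OPT}+t_0$, and take the $y_i$ from an optimal solution. Then $r+1\le T$, and $\ell\le\eta T$ by (2). The tour $\hat p^0,\hat\pi^1,\dots,\hat\pi^r,\hat p^0$ has length $L$, and its last leg is nonnegative. So the algorithm uses at most $T+L/\eta$ periods. Note that $\delta\ln2\le\eta\le\delta$, $D\le3\lambda m$ and $R(m,\delta)\ge\ln2$.

If $\delta\ge1/m$, let $\lambda=2$. By Theorem 2(a),
$$L/\eta\le T\big(1+2\delta^{-1}\ln(2+12m\delta)\big).$$

If $1/m^2\le\delta<1/m$, let $\lambda=2+\ln\frac1{m\delta}$, so that $(m\delta)^{-1/\lambda}\le e$. By Theorem 2(b),
$$L/\eta\le T+9T\eta^{-1}(3\lambda m\delta)^{1-1/\lambda}\le T(1+54e\lambda m).$$

If $\delta<1/m^2$, let $\lambda=c_0\ln(2m+2)$. By Theorem 2(c), $L/\eta\le264\lambda mT$.

In each case, $T+L/\eta=O(R(m,\delta))\,T$. □

Facts 1 and 2 enter only in the third case, and they are not needed if $1/\delta$ or $n=|W^*|$ is polynomial in $m$. For polynomial $1/\delta$, the argument of the second case applies. For polynomial $n$, inequality (6) extends by continuity to the $n+1$ functionals defining $C$. This gives $\mathbb E_hM(a/\bar a_h)\le e(n+1)^{1/\lambda}$, which can replace Theorem 1 when $\lambda=2+\ln(n+1)$.

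In Problem 1 the market waits for the company. A relaxed cap gives a guarantee without waiting.

**Corollary 2.** *Let $m\ge2$ and $0<\delta\le1$. Suppose that $P_t$ is announced at the start of period $t=1,\dots,r$, and that some sequence of price vectors satisfying Constraint 1 lies in $P_t$ in every period $t$. For any $\alpha\ge1$, an online algorithm with cap $(1+\delta)^\alpha$ achieves $p^t\in P_t$ in all but at most $c\,R(m,\delta)(r+t_0)/\alpha$ periods.*

*Proof.* Consider the segment from $p$ to $p'$, and let $\bar q=\max\{1,q(p,p')\}$. The distance between its points with parameters $0\le\beta\le\beta'\le1$ is
$$\ln\frac{1+\beta'(\bar q-1)}{1+\beta(\bar q-1)}.$$
So distances add along segments.

Here $\mathrm{OPT}=r$. By the preceding proof, the polygonal path $\pi^0,\pi^1,\dots,\pi^r$ has length at most $c\,R(m,\delta)\,\eta(r+t_0)$. In period $t$, advance along this path to $\pi^t$ if the remaining length is at most $\alpha\eta$, and by $\alpha\eta$ otherwise. This respects the cap, by the triangle inequality. Every period with $p^t\notin P_t$ uses up length $\alpha\eta$. □

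## 5 Lower bound

The second construction below uses the harmonic-sum argument known from uniform metrical task systems [8]. Its additional feature is that the offline company can undo many price cuts at the same time.

**Theorem 4.** *Let $m\ge2$ and $0<\delta\le1$. There are a market with $2m+1$ customers and 0/1 demands, and a vector $p^0$, for which no randomized algorithm for Problem 1 has competitive ratio below $R(m,\delta)/160$. This holds with $\varepsilon=1$ and requirements of the form (1).*

*Proof.* For each item $k$, one customer demands only $k$ and one demands all items except $k$. One more customer demands all items. All customers are in the target market, and $d_{j0}=0$. Then $q(p,p')=\max_kp'_k/p_k$, and the contract prices sum to $(m+1)\sum_kp_k$.

Give the three kinds of customers valuations $u_k$, $\sigma-l_k$ and $\sigma$, where $l_k\ge1$, and ask for revenue $(m+1)\sigma$. Then (1) becomes
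$$\Big\{p:\ l\le p\le u,\ \sum\nolimits_kp_k=\sigma\Big\}.$$
All requirements below have this form.

We use independent random *rounds*, each ending with the requirement $\{p^0\}$. Suppose that every deterministic online algorithm needs at least $A$ periods per round in expectation, and that $B$ periods always suffice offline. Averaging over the random choices of an algorithm and letting the number of rounds grow shows that no randomized algorithm has ratio below $A/B$.

For an integer $2\le g\le m$, form $\gamma=\lfloor m/g\rfloor\ge m/(2g)$ disjoint groups of $g$ items. A round treats the groups in turn. While one group is treated, the requirements fix all prices outside it at their current values.

*Case $\delta\ge1/m$.* Let $g=\lceil\sqrt{2m\delta}\,\rceil$ and $p^0=(g,\dots,g)$. For each group, first require its prices to lie in $[1,g]$ and to sum to $2g-1$. Then choose an item $k$ of the group uniformly at random, and require price $g$ for $k$ and price 1 for the rest of the group.

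Offline, the company moves to this last point at once, which only lowers prices. At the end of the round it raises all prices together. So $B=3\gamma+\eta^{-1}\ln g$ periods suffice.

For the online prices after the first requirement, Jensen's inequality gives
$$\mathbb E\ln\frac g{p_k}\ge\ln\frac{g^2}{2g-1}\ge\frac25\ln g.$$
The last inequality is checked directly for $g=2,3$, and follows from $g/2\ge\sqrt g$ for $g\ge4$. So we can take $A=\frac25\gamma\eta^{-1}\ln g$, and
$$A/B\ge\tfrac1{10}\min\{\gamma,\eta^{-1}\ln g\}.$$
Finally, $\eta^{-1}\ln g\ge R(m,\delta)/2$ and $\gamma\ge\sqrt{2m\delta}/(8\delta)\ge R(m,\delta)/8$.

*Case $\delta<1/m$.* Let $g=\min\{m,\lceil2/(m\delta)\rceil\}$ and $p^0=(2,\dots,2)$. Each group is treated in $g$ stages. In each stage, one of its prices drops from 2 to 1 for the rest of the round.

At the start of a stage, let $I_i$ be the set of the $i$ items of the group that still have price 2. Remove uniformly random items one at a time to obtain $I_i\supset I_{i-1}\supset\dots\supset I_1$. For $k=i,\dots,1$, require the prices in $I_k$ to lie in $[1,2]$ and to sum to $2k-1$, with all other prices as at the start of the stage.

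The last requirement of a stage is a single point, which meets all requirements of that stage. Offline, each requirement therefore takes one period, apart from the final return to $p^0$. As $mg\le3/\delta$, a round takes at most
$$mg+\lceil\eta^{-1}\ln2\rceil\le5/\delta=B$$
periods.

Online, the discounts $2-p_j$ on the items $j\in I_k$ sum to 1. For $k\ge2$, the item removed next is uniform in $I_k$, and its price must return to 2. Since $\ln(2/p_j)\ge(2-p_j)/2$, this takes at least $1/(2k\eta)$ periods in expectation. By Chebyshev's sum inequality, a round takes at least
$$\frac\gamma{2\eta}\sum_{k=2}^g\frac{g+1-k}k\ \ge\ \frac{\gamma g}{4\eta}\sum_{k=2}^g\frac1k\ \ge\ \frac{m\ln g}{16\,\delta}=A$$
periods in expectation. Thus $A/B=m\ln g/80\ge R(m,\delta)/160$. □

## 6 Conclusion

For a fixed target market, compact convex requirements and prices bounded away from zero, the optimal competitive ratio for gradual price implementation is $\Theta(R(m,\delta))$ in the worst case over markets, for all $m\ge2$ and $0<\delta\le1$. Randomization improves it by at most a constant factor. Markets with $2m+1$ customers are already as hard as any, up to a constant.

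We have not optimized the constants or analyzed the computation time of the averaging algorithm. For polyhedral requirements, its ingredients are linear programs and log-concave integrals, which suggests an implementation by sampling. It also remains open whether the logarithmic factor in Corollary 1 is needed. Theorem 4 shows this only for the one-sided distance of the pricing problem.

## References

1. C. J. Argue, A. Gupta, G. Guruganesh, and Z. Tang, *Chasing convex bodies with linear competitive ratio*, SODA, 2020.
2. R. E. Barlow and F. Proschan, *Mathematical theory of reliability*, Wiley, 1965.
3. A. Berger, A. Grigoriev, and J. van Loon, *Price strategy implementation*, METEOR Research Memorandum RM/08/035, Maastricht University, 2008.
4. S. Bhattacharya, N. Buchbinder, R. Levin, and T. Saranurak, *Chasing positive bodies*, FOCS, 2023.
5. P. Bizeul, *Optimal $MM^*$ bounds for convex bodies*, arXiv:2607.29458, 2026.
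6. P. Bizeul and B. Klartag, *Distances between non-symmetric convex bodies: optimal bounds up to polylog factors*, preprint, 2025.
7. S. G. Bobkov and M. Ledoux, *From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities*, Geom. Funct. Anal. 10 (2000), 1028–1052.
8. A. Borodin, N. Linial, and M. Saks, *An optimal on-line algorithm for metrical task system*, J. ACM 39 (1992), 745–763.
9. H. J. Brascamp and E. H. Lieb, *On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation*, J. Funct. Anal. 22 (1976), 366–389.
10. S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, and M. Sellke, *Chasing nested convex bodies nearly optimally*, SODA, 2020.
11. S. Bubeck, Y. T. Lee, Y. Li, and M. Sellke, *Competitively chasing convex bodies*, STOC, 2019.
12. N. Christianson, *A linear lower bound for convex body chasing in every norm*, arXiv:2610.32670, 2026.
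13. R. Eldan, *Thin shell implies spectral gap up to polylog via a stochastic localization scheme*, Geom. Funct. Anal. 23 (2013), 532–569.
14. R. Eldan and J. Lehec, *Bounding the norm of a log-concave vector via thin-shell estimates*, Lecture Notes in Mathematics, vol. 2116, Springer, 2014, pp. 107–122.
15. J. Friedman and N. Linial, *On convex body chasing*, Discrete Comput. Geom. 9 (1993), 293–321.
16. D. Galicer, M. Merzbacher, and D. Pinasco, *An improved volume ratio bound via isotropic positions*, arXiv:2608.02825, 2026.
17. O. Güler, *Barrier functions in interior point methods*, Math. Oper. Res. 21 (1996), 860–885.
18. B. Klartag and J. Lehec, *Isoperimetric inequalities in high-dimensional convex sets*, lecture notes, 2024.
19. A. Papadopoulos and M. Troyanov (eds.), *Handbook of Hilbert geometry*, European Mathematical Society, 2014.
20. A. Prékopa, *On logarithmic concave measures and functions*, Acta Sci. Math. (Szeged) 34 (1973), 335–343.
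21. M. Sellke, *Chasing convex bodies optimally*, SODA, 2020; arXiv:1905.11968.
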